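# A SHORT PROOF OF THE LIMIT THEOREM FOR THE LENGTH OF THE SHORTH

Claude

*Autonomous unpublished manuscript*

> Write $\hat H_n(\alpha)$ for the least length of an interval that covers at least a fraction $\alpha$ of $n$ independent observations. For a positive, symmetric, unimodal density satisfying a local slope condition, Grübel (1988) proved a functional central limit theorem for $\hat H_n$ on a compact range of fractions inside $(0,1)$. We deduce it from Donsker's theorem by one finite-sample inequality, found by sliding the shortest interval to the centre of symmetry and deleting its endpoints. No differentiation of functionals and no inversion theorem is needed. The slope condition is weakened to local continuity and strict monotonicity.

*AMS subject classifications.* Primary 62G30; secondary 60F17, 62G20.

*Key words and phrases.* Shorth, shortest interval, empirical process, functional central limit theorem.

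## 1. Introduction

The shortest half of a sample entered robust statistics as the basis of a location estimator, the shorth [Andrews, Bickel, Hampel, Huber, Rogers and Tukey (1972)]. For smooth unimodal densities its position typically converges at the slow rate $n^{-1/3}$. Its length does better. Grübel (1988, Theorem 3) showed, under the symmetry, unimodality and slope conditions recalled below, that the length has rate $n^{-1/2}$ and a Gaussian limit, as a process in the fraction covered.

Grübel's proof has two stages. It first obtains a limit theorem for the empirical concentration function, the largest fraction of the sample that fits into an interval of given length, and then passes to the inverse function. Each stage rests on a compact derivative. Einmahl and Mason (1992) recovered the result from their theory of generalized quantile processes, which also treats a supremum first and inverts it afterwards. Polonik (1997) and Einmahl and Geilen (1998) gave finer approximations.

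The proof given here has a single stage. We compare the shortest interval with the *open* interval of the *same random length* centred at the origin. The first has more empirical mass, and the second has at least as much true mass. This traps the error in the length, on the probability scale, between two increments of the empirical process (Lemma 3), and the two increments have the same limit. The only limit theorem quoted is Donsker's, in its almost sure form, which Grübel's proof also uses.

The theorem is stated in Section 2 and proved in Section 3. Section 4 compares the argument with earlier ones, credits the ideas it borrows and gives two variants.

## 2. Notation and the result

Consider a random sample $X_1,\dots,X_n$ from a law $P$ with distribution function $F$ and density $f$. Fix $0<\alpha_0<\alpha_1<1$ and suppose that, for some $-\infty<a<b<0$,

$$
\begin{gathered}
f \text{ is positive, symmetric about } 0 \text{ and nondecreasing on } (-\infty,0),\\
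f \text{ is continuous and strictly increasing on } (a,b),\\
2F(a)<1-\alpha_1,\qquad 1-\alpha_0<2F(b).
\end{gathered}
\tag{1}
$$

These are Grübel's conditions, except that in the second line he makes the stronger assumption that $f'$ exists and $f'\ge c_0>0$ on $(a,b)$.

Let $P_n$ be the empirical measure, $\hat F_n$ its distribution function and $\nu_n=n^{1/2}(P_n-P)$. For $\lambda\ge0$ and $0<\alpha<1$ put

$$
G(\lambda)=\sup_x P[x,x+\lambda],\qquad H(\alpha)=\inf\{\lambda:G(\lambda)\ge\alpha\},\qquad q_\alpha=F^{-1}\Big(\frac{1+\alpha}{2}\Big),
$$

$$
\hat H_n(\alpha)=\min\{y-x:P_n[x,y]\ge\alpha\}.
$$

In terms of order statistics, $\hat H_n(\alpha)=\min_i(X_{i+k-1:n}-X_{i:n})$ with $k=\lceil n\alpha\rceil$. Thus $\hat H_n$ is a left continuous step function which depends continuously, in the supremum norm, on the sample. In particular it is a random element of $D_l([\alpha_0,\alpha_1])$, the space of left continuous functions with right limits, equipped with the Skorohod topology.

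We use Donsker's theorem combined with Skorohod's representation. The version below holds for every continuous $F$. It follows from the uniform case on applying $F^{-1}$ to the observations.

**THEOREM 1** [Shorack and Wellner (1986), Theorem 3.1.1]. *One can construct on a single probability space a Brownian bridge $B$ with continuous paths and, for each $n$, a random sample of size $n$ from $F$, such that with $Z=B\circ F$,*

$$
\sup_x\big|n^{1/2}(\hat F_n(x)-F(x))-Z(x)\big|\to0\quad\text{almost surely.}
$$

The result to be proved is Grübel's Theorem 3, under the weaker conditions (1).

**THEOREM 2.** *If (1) holds, then*

$$
n^{1/2}(\hat H_n-H)\to_{\mathscr D}Z^H\quad\text{on } D_l([\alpha_0,\alpha_1]),
$$

*where $Z^H$ is a centred Gaussian process with continuous paths and*

$$
\operatorname{cov}(Z^H_\alpha,Z^H_\beta)=\frac{\alpha\wedge\beta-\alpha\beta}{f(q_\alpha)f(q_\beta)}.
$$

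This is Grübel's covariance, because $\alpha+\beta-\alpha\vee\beta=\alpha\wedge\beta$.

## 3. Proofs

**3.1.** Moving an interval away from the origin cannot increase its probability. Indeed, for $r\ge0$ and real $c$, symmetry gives

$$
P[-r,r]-P[c-r,c+r]=\int_0^{|c|}\big(f(r-t)-f(r+t)\big)\,dt\ \ge\ 0,
\tag{2}
$$

the integrand being nonnegative almost everywhere since $|r-t|\le r+t$. Hence $G(\lambda)=2F(\lambda/2)-1$. This function is continuous and strictly increasing, with continuous inverse $H(\alpha)=2q_\alpha$.

For $\alpha\in[\alpha_0,\alpha_1]$ the last line of (1) gives $a<-q_\alpha<b$, so $f$ is continuous and strictly decreasing near $q_\alpha$. With $r=q_\alpha$ the integrand in (2) is then positive for small $t>0$. Therefore

$$
P[c-q_\alpha,c+q_\alpha]<\alpha\quad\text{for all } c\ne0 .
\tag{3}
$$

**3.2.** The following inequality holds for every sample.

**LEMMA 3.** *Let $I=[c-r,c+r]$ be a shortest closed interval with $P_n(I)\ge\alpha$, so that $2r=\hat H_n(\alpha)$, and let $J=(-r,r)$. Then*

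$$
-\nu_n(I)\ \le\ n^{1/2}\big(P(I)-\alpha\big)\ \le\ n^{1/2}\big(G(\hat H_n(\alpha))-\alpha\big)\ \le\ -\nu_n(J).
\tag{4}
$$

**PROOF.** The first inequality says that $P_n(I)\ge\alpha$. The second holds because $P(I)\le P(J)=G(2r)$ by (2). The third says that $P_n(J)\le\alpha$. This is true because $J$ is open, so the observations in $J$, if there are any, lie in a closed interval shorter than $I$. □

**3.3. PROOF OF THEOREM 2.** We may use the samples of Theorem 1. Fix an outcome at which the convergence stated there holds. Since $Z$ is continuous, the left limits of $n^{1/2}(\hat F_n-F)$ also converge uniformly to $Z$. Thus

$$
\nu_n(A)=Z(y)-Z(x)+o(1)
\tag{5}
$$

uniformly over intervals $A$ with endpoints $x\le y$, whether or not these belong to $A$. In particular, $\nu_n(A)$ is bounded uniformly in $n$ and $A$.

Let $\beta_n\to\beta$ in $[\alpha_0,\alpha_1]$ and write $q=q_\beta$. Apply Lemma 3 with $\alpha=\beta_n$, and call the two intervals $I_n=[c_n-r_n,c_n+r_n]$ and $J_n=(-r_n,r_n)$. The outer terms of (4) are bounded, so

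$$
G(2r_n)\to\beta\qquad\text{and}\qquad P(I_n)\to\beta .
$$

The first relation gives $r_n\to q$. By the second, every limit point $c\in[-\infty,\infty]$ of $(c_n)$ satisfies $F(c+q)-F(c-q)=\beta$. Such a $c$ is finite because $\beta>0$, and it equals $0$ by (3).

So the endpoints of both $I_n$ and $J_n$ tend to $-q$ and $q$. By (5), both outer terms of (4) tend to $Z(-q)-Z(q)$. As $\beta_n=G(H(\beta_n))$, this shows that

$$
n^{1/2}\big(G(\hat H_n(\beta_n))-G(H(\beta_n))\big)\to Z(-q)-Z(q).
$$

Both arguments of $G$ tend to $2q$, and near that point $G'(\lambda)=f(\lambda/2)$ is continuous and positive. The mean value theorem yields

$$
n^{1/2}\big(\hat H_n(\beta_n)-H(\beta_n)\big)\to Z^H_\beta:=\frac{Z(-q_\beta)-Z(q_\beta)}{f(q_\beta)}.
\tag{6}
$$

The function $Z^H$ is continuous, and (6) holds for every convergent sequence in the compact set $[\alpha_0,\alpha_1]$. Hence $n^{1/2}(\hat H_n-H)\to Z^H$ uniformly on this set, and so in the Skorohod topology. This holds for almost every outcome, which gives convergence in distribution.

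Finally, $-f(q_\alpha)Z^H_\alpha$ is the increment of $B$ over $[(1-\alpha)/2,(1+\alpha)/2]$. These intervals are nested and have length $\alpha$. The increments therefore form a centred Gaussian process with covariance $\alpha\wedge\beta-\alpha\beta$. □

## 4. Comparisons and extensions

**4.1.** The proof dispenses with the following parts of Grübel (1988), numbered as in that paper:

- the intermediate limit theorem for the concentration function (Theorem 2);
- the functional delta method (Proposition 5);
- the interpolation of $\hat F_n$ and the tightness argument that removes it (Lemma 6 and Section 3.4);
- the quadratic estimate for nearly optimal intervals (Lemma 7);
- the two compact derivatives (Propositions 8 and 9, the second of which is quoted there without proof).

Grübel remarks in his Section 4.2 that the composite functional could be handled directly by tangential differentiation, but does not carry this out.

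The approach of Einmahl and Mason (1992) covers far more general classes of sets, and also non-Gaussian limits. Even when restricted to intervals, it needs a uniform limit theorem for a supremum process, followed by an inversion result of the type due to Vervaat (1972). Einmahl, Gantner and Sawitzki (2010) generalize Vervaat's lemma in order to treat the shorth plot. General results on the directional derivative of a supremum [Cárcamo, Cuevas and Rodríguez (2020)] handle the concentration function at a fixed length, but leave uniformity in the length and the inversion to be supplied. In Section 3 there is no intermediate process, and no random function is inverted. Inequality (4) gives the consistency of the length, the consistency of the centre and the limit itself.

The ingredients have precedents. Comparing the empirical optimizer with the theoretical one is a standard device. Grübel uses it at a fixed length in his Proposition 8, and Polonik (1997) relates the error in linearizing the volume process to the distance between empirical and theoretical minimum volume sets. These are the closest arguments known to us. Bounding a distribution function at a quantile and just to its left is the usual way of linearizing that quantile [van der Vaart (1998), Section 21.2]. Obtaining the rate of the length from the uniform size of $P_n-P$, and the consistency of the centre from uniqueness, is familiar from work on the shortest half [Kim and Pollard (1990); see also Radchenko (2008)]. What is contributed here is the choice of $J$, which makes the comparison of optimizers and the quantile bound a single inequality with no remainder term.

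**4.2.** Grübel's intermediate theorem was not needed, but it follows in the same way. Let $\hat G_n(\lambda)=\max_xP_n(x,x+\lambda]$, let $I$ attain this maximum and let $J=(-\lambda/2,\lambda/2]$. Then $P_n(J)\le P_n(I)$ and $P(I)\le P(J)=G(\lambda)$, so

$$
\nu_n(J)\le n^{1/2}\big(\hat G_n(\lambda)-G(\lambda)\big)\le n^{1/2}\big(\hat G_n(\lambda)-P(I)\big)=\nu_n(I).
$$

Let $\lambda_n\to\lambda\in(-2b,-2a)$, with the outcome fixed as in Section 3.3. Boundedness of the outer terms gives $P(I_n)\to G(\lambda)$. Inequality (2) is strict for $r=\lambda/2$ and $c\neq0$, so the centres of the $I_n$ tend to $0$. By (5), both outer terms tend to $Z(\lambda/2)-Z(-\lambda/2)$. Under (1), therefore, $n^{1/2}(\hat G_n-G)$ converges in distribution to this process on every compact subinterval of $(-2b,-2a)$.

**4.3.** Symmetry serves only to identify the optimal intervals. In place of (1), assume that

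- $F$ is continuous;
- $G$ has a continuous positive derivative on a neighbourhood of $[H(\alpha_0),H(\alpha_1)]$;
- for each $\alpha\in[\alpha_0,\alpha_1]$, exactly one closed interval $[x_\alpha,y_\alpha]$ has length $H(\alpha)$ and probability $\alpha$.

Since $F$ is continuous, the supremum defining $G$ is attained. Lemma 3 then holds with $J$ any open interval of length $\hat H_n(\alpha)$ and probability $G(\hat H_n(\alpha))$. As in Section 3.3, (4) gives $\hat H_n(\beta_n)\to H(\beta)$ and $P(I_n),P(J_n)\to\beta$. The limit point argument, with uniqueness in place of (3), shows that the endpoints of $I_n$, of $J_n$ and of $[x_{\beta_n},y_{\beta_n}]$ all tend to $x_\beta$ and $y_\beta$. The same squeeze and the mean value theorem then give convergence in distribution of $n^{1/2}(\hat H_n-H)$ on $D_l([\alpha_0,\alpha_1])$ to the continuous Gaussian process

$$
\alpha\mapsto\frac{Z(x_\alpha)-Z(y_\alpha)}{G'(H(\alpha))}.
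$$

For earlier results without symmetry see Grübel (1988, Section 4.3) and Einmahl and Mason (1992).

## REFERENCES

ANDREWS, D. F., BICKEL, P. J., HAMPEL, F. R., HUBER, P. J., ROGERS, W. H. and TUKEY, J. W. (1972). *Robust Estimates of Location: Survey and Advances.* Princeton Univ. Press, Princeton, N.J.

CÁRCAMO, J., CUEVAS, A. and RODRÍGUEZ, L.-A. (2020). Directional differentiability for supremum-type functionals: Statistical applications. *Bernoulli* **26** 2143–2175.

EINMAHL, J. H. J., GANTNER, M. and SAWITZKI, G. (2010). Asymptotics of the shorth plot. *J. Statist. Plann. Inference* **140** 3003–3012.

EINMAHL, J. H. J. and GEILEN, M. (1998). A strong approximation of the shortt process. Report, Eindhoven Univ. of Technology.

EINMAHL, J. H. J. and MASON, D. M. (1992). Generalized quantile processes. *Ann. Statist.* **20** 1062–1078.

GRÜBEL, R. (1988). The length of the shorth. *Ann. Statist.* **16** 619–628.

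KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

POLONIK, W. (1997). Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.* **69** 1–24.

RADCHENKO, P. (2008). Mixed-rates asymptotics. *Ann. Statist.* **36** 287–309.

SHORACK, G. R. and WELLNER, J. A. (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

VAN DER VAART, A. W. (1998). *Asymptotic Statistics.* Cambridge Univ. Press, Cambridge.

VERVAAT, W. (1972). Functional central limit theorems for processes with positive drift and their inverses. *Z. Wahrsch. Verw. Gebiete* **23** 245–253.
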